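\documentclass[reprint,nofootinbib,notitlepage,amsmath,amssymb,aps,pra,onecolumn]{revtex4-1}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsthm}
\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\poly{{\rm poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Universal Quantum Language Processing with One Extra Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Wiebe, Bocharov, Smolensky, Troyer and Svore that a Harmonic quantum computer with at most four binding operators per term can be polynomially equivalent to the circuit model. Each gate is applied by measuring the Harmony, ignoring the result, and measuring the occupation of one extra mode. If the occupation has changed then the gate has been applied, and otherwise the data are untouched and we try again. The proof needs no history state, gap estimate, Zeno effect, teleportation or Hamiltonian simulation. It also shows that three binding operators per term suffice, and that a single machine on $n+1$ modes runs every $n$-qubit circuit. Finally, we show separately that the computation can be placed in a unique state of maximum Harmony.
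\end{abstract}
\maketitle

\section{Introduction}

This paper gives an elementary proof that quantum language processing has the full power of quantum computation. The result is Theorem~2 of Wiebe, Bocharov, Smolensky, Troyer and Svore~\cite{WBSTS}. They represent sentences as vectors in a Fock space and grammars as Hermitian operators, called Harmony operators, and they show that a computer able to measure such operators is polynomially equivalent to the circuit model. Their proof imports the space-time Hamiltonian of Gosset, Terhal and Vershynina~\cite{GTV}, whose gap bound rests on the exact gap of the XXZ chain~\cite{KN}. It then follows the principal eigenvector by the Zeno effect, using perturbation theory. The converse uses sparse Hamiltonian simulation~\cite{BACS} and phase estimation.

Two other routes to results of this kind are known. The first uses the Feynman--Kitaev clock~\cite{Feynman,KSV}, either adiabatically~\cite{ADKLLR,DRS,DKKD} or through energy measurements~\cite{WZ,JWZ}. It requires a spectral analysis of an operator that encodes the whole circuit. The second is computation by projective measurements~\cite{Nielsen,Leung,Perdrix,Takahashi}. There, teleportation or state transfer applies each one- or two-qubit gate up to a random Pauli error, and a further procedure deals with the errors.

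The closest work to ours is that of Perdrix~\cite{Perdrix}. His Lemma~6 applies a Pauli $Z$ with probability $1/2$ by measuring $X\otimes Z$ between two $Z$ measurements of an ancilla. He uses this device for Pauli operators, and state transfer for the remaining gates. Our observation is that the device works for any Hermitian unitary, and that there is a universal set of these which are at most quadratic in binding operators. It can therefore run the entire computation, so that neither state transfer nor Pauli errors appear. The price is that we measure three-qubit observables where Perdrix measures two-qubit ones, which the model of~\cite{WBSTS} permits.

Section~\ref{sec:gates} writes down the gates, and Section~\ref{sec:power} proves both directions of the theorem. Section~\ref{sec:unique} is not needed for the theorem. It recovers an additional feature of the construction in~\cite{WBSTS}, namely that the answer is held in a unique state of maximum Harmony.

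\section{Gates in Fock Space Representations}
\label{sec:gates}

We use a language with one filler, so each role is a single mode, either empty, $\ket0$, or occupied, $\ket1$. The binding operator $a_j^\dagger$ acts as $\ket1\!\bra0$ on mode $j$ and as the identity elsewhere. Its adjoint $a_j$ is the unbinding operator, and we write
\begin{equation}
\hat n_j=a_j^\dagger a_j,\qquad X_j=a_j^\dagger+a_j,\qquad Z_j=1-2\hat n_j .
\end{equation}
This is the representation used for the toric code in~\cite{WBSTS}. An operator has \emph{degree} at most $\kappa$ if it is a linear combination of products of at most $\kappa$ of the $a_j^\dagger$ and $a_j$. A \emph{reflection} is a Hermitian operator whose square is $1$.

With $\omega=e^{i\pi/8}$ and $j\neq k$, the operators
\begin{equation}
X_j,\qquad R_j=\omega a_j^\dagger+\bar\omega a_j,\qquad H_j=\frac{X_j+Z_j}{\sqrt2},\qquad W_{jk}=\frac{1+X_j}{2}+\frac{1-X_j}{2}\,X_k
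\label{eq:gates}
\end{equation}
are reflections of degree at most $2$. Here $H_j$ is the Hadamard gate, and since $H_jX_jH_j=Z_j$,
\begin{equation}
R_jX_j={\rm diag}(\bar\omega,\omega)_j=\bar\omega\,T_j,\qquad
H_jW_{jk}H_j=\frac{1+Z_j}{2}+\frac{1-Z_j}{2}\,X_k={\rm CNOT}_{jk}.
\label{eq:universal}
\end{equation}
Thus each of the gates $H$, $T$ and CNOT is, up to a phase, a product of at most three reflections from~\eqref{eq:gates}.

By the circuit model we mean uniform circuits over $\{H,T,{\rm CNOT}\}$. We use two textbook facts about it~\cite{NC}. Intermediate measurements and efficient classical control can be removed at polynomial cost. Also, a unitary on $O(1)$ qubits with efficiently computable entries can be compiled to error $\delta$ in time $\poly(\log(1/\delta))$.

\section{Computational Power of Harmony Measurements}
\label{sec:power}

A Harmony operator is a Hermitian operator on the Fock space, and its principal eigenvectors are the grammatical sentences. The following restates Definition~4 of~\cite{WBSTS}.

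\begin{definition}\label{def:hqc}
A Harmonic quantum computer with parameter $\kappa\in O(1)$ consists of Harmony operators $\cF(s)$, $s\in[0,1]$, on $O(n)$ modes, subject to the following conditions.
\begin{enumerate}
\item $\cF$ is twice differentiable, and $\|\cF(s)\|$ and $\|\partial_s\cF(s)\|$ are at most $\poly(n)$.
\item $\cF(s)$ has degree at most $\kappa$, with efficiently computable coefficients.
\item The binding operators are $\poly(n)$-sparse, row-computable matrices.
\item At cost $\poly(n)$, the user may reset the state to a product of binding operators applied to the vacuum.
\item The user may measure any occupation number at unit cost. At cost $\poly(n/\epsilon)$, the user may measure any $\cF(s)$ to within error $\epsilon$, with failure probability at most $1/3$.
\end{enumerate}
\end{definition}

The user is an efficient classical algorithm. Two models are polynomially equivalent if each reproduces the output distribution of the other to any error $\delta$, at a cost polynomial in $n$, $1/\delta$ and the original cost.

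The Harmony measurement in item~5 is realized in~\cite{WBSTS} by phase estimation, and we read it accordingly. Its Kraus operators $K_y$ are functions of $\cF(s)$, and each outcome $y$ carries a reported value. On an eigenvector, the report is within $\epsilon$ of the eigenvalue with probability at least $2/3$. Our machine will use the \emph{exact} measurement, which projects onto the eigenspaces, but the following lemma shows that exactness is not the source of its power.

Call mode $0$ the \emph{flag} and modes $1,\ldots,n$ the \emph{data}. The case of an exact measurement with $G=Z$ is Lemma~6 of~\cite{Perdrix}.

\begin{lemma}\label{lem:round}
Let $G$ be a reflection on the data, and let the state be $\ket b\ket\psi$ with $b\in\{0,1\}$. Measure $X_0G$ with $\epsilon=1/2$, and then measure $\hat n_0$. Up to a phase, the resulting state is either $\ket b\ket\psi$ or $\ket{1-b}G\ket\psi$. The second case has probability $1/2$ for the exact measurement, and at least $1/100$ in general.
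\end{lemma}

\begin{proof}
The operator $X_0G$ is a reflection, so its spectral projectors are $P_\pm=(1\pm X_0G)/2$, and
\begin{equation}
P_\pm\ket b\ket\psi=\tfrac12\ket b\ket\psi\pm\tfrac12\ket{1-b}G\ket\psi .
\label{eq:round}
\end{equation}
Measuring the flag selects one of the two terms. This proves the exact case.

In general $K_y=u_yP_++v_yP_-$ for scalars $u_y,v_y$. This gives the same two terms, with coefficients $(u_y\pm v_y)/2$, so the flag changes with probability $\|u-v\|^2/4$. Restricted to the outcomes with a positive report, the vector $u$ has norm at least $\sqrt{2/3}$ and $v$ has norm at most $\sqrt{1/3}$. Hence $\|u-v\|\ge\sqrt{2/3}-\sqrt{1/3}>1/5$.
\end{proof}

\begin{theorem}\label{thm:main}
Some Harmonic quantum computer with $\kappa=3$, and hence with $\kappa=4$, is polynomially equivalent to the circuit model.
\end{theorem}

\begin{proof}
We first define the machine. List the reflections~\eqref{eq:gates} on the data as $G_1,\ldots,G_m$, where $m\in O(n^2)$. For $(k-1)/m\le s\le k/m$ put
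\begin{equation}
\cF(s)=\cos\theta(s)\,Z_0+\sin\theta(s)\,X_0G_k,\qquad \theta(s)=\frac\pi2\sin^4(\pi ms).
\label{eq:path}
\end{equation}
At multiples of $1/m$ we have $\theta=\theta'=\theta''=0$, so the pieces join into a twice-differentiable path. Since $Z_0$ and $X_0G_k$ are anticommuting reflections, $\cF(s)$ is a reflection and $\|\partial_s\cF\|=|\theta'|\le2\pi^2m$. The degree is at most $3$, the coefficients are explicit, and the binding operators are $1$-sparse and row-computable. With the operations of items~4 and~5, this is a Harmonic quantum computer. At the midpoint $s_k=(k-\frac12)/m$ we have $\cF(s_k)=X_0G_k$.

Next we simulate a circuit with $n$ qubits and $g$ gates on a basis-state input. Reset the machine to the state with every mode occupied. By~\eqref{eq:universal}, writing the input and running the circuit takes $L\le n+3g$ reflections from the list. To apply $G_k$, alternately measure $\cF(s_k)$ and $\hat n_0$ until the flag changes. By Lemma~\ref{lem:round} this applies $G_k$ exactly once, takes $O(1)$ rounds in expectation, and leaves the flag in a known basis state for the next gate. After the last gate, measuring the data occupations samples the output of the circuit exactly. By Markov's inequality, the procedure finishes within $O(L/\delta)$ rounds with probability at least $1-\delta$. Each round costs $\poly(n)$.

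For the converse, store each mode in a qubit. A reset prepares a computational basis state, and an occupation measurement reads one qubit. To measure the reflection $\cF(s)$ on a state $\ket\phi$, take a fresh qubit and apply a Hadamard gate to it, then $\cF(s)$ controlled on it, then a second Hadamard gate. This gives
\begin{equation}
\ket0\ket\phi\ \longmapsto\ \ket0\,\frac{1+\cF(s)}2\ket\phi+\ket1\,\frac{1-\cF(s)}2\ket\phi ,
\end{equation}
so reading the fresh qubit performs the exact measurement. The controlled gate acts on at most four qubits and has efficiently computable entries. For a protocol with $q$ steps, compiling each such gate to error $O(\delta/q)$ gives a circuit of polynomial size with total error at most $\delta$.
\end{proof}

The family~\eqref{eq:path} depends only on $n$. One machine on $n+1$ modes therefore runs all $n$-qubit circuits, whatever their length, and it needs only constant measurement precision. Paths of two-level Hamiltonians with a single ancilla also occur in holonomic computation~\cite{Oreshkov}, where they are traversed adiabatically. Here the path serves only to place the operators $X_0G_k$ in one smooth family.

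\section{Computation by a Unique Grammatical Sentence}
\label{sec:unique}

The operators~\eqref{eq:path} are degenerate, whereas the construction in~\cite{WBSTS} stores the computation in a unique principal eigenvector. Definition~\ref{def:hqc} does not ask for this. It would matter, however, for an apparatus that disturbs states within an eigenspace, such as a rank-one measurement in an arbitrary eigenbasis. We now treat that case with $\kappa=4$, assuming only that the Kraus operators commute with the measured operator.

The construction is the standard one of Feynman and Kitaev~\cite{Feynman,KSV}, with a one-particle clock as in~\cite{Nagaj}. Detecting its history state by an energy measurement on a basis state appears in~\cite{NBG}. Inverse-quadratic gap bounds are also known~\cite{DRS,DKKD}, and we obtain ours from the usual telescoping proof of the Poincar\'e inequality on a path.

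Let $U_1,\ldots,U_L$ be reflections from~\eqref{eq:gates} or identities. Put $\ket{\psi_t}=U_t\cdots U_1\ket{0^n}$ and $M=L+1$. Replace the flag by clock modes with unbinding operators $c_0,\ldots,c_L$, write $\ket t$ for the clock state with only mode $t$ occupied, and let $N=\sum_tc_t^\dagger c_t$. Define
\begin{equation}
-\cH=(N-1)^2+c_0^\dagger c_0\sum_{j=1}^n\hat n_j+\sum_{t=1}^L(c_t-U_tc_{t-1})^\dagger(c_t-U_tc_{t-1}).
\label{eq:history}
\end{equation}
Expanding the last sum with $U_t^\dagger U_t=1$ shows that $\cH$ has degree at most $4$. The constant family $\cF(s)=\cH$ thus satisfies Definition~\ref{def:hqc}, with size parameter $n+L$.

\begin{theorem}\label{thm:unique}
The state $\ket\eta=M^{-1/2}\sum_{t=0}^L\ket t\ket{\psi_t}$ is the unique principal eigenvector of $\cH$. Its Harmony is $0$, and every other eigenvalue is at most $-M^{-2}$. For $0<\delta<1/2$, resets and measurements of $\cH$ prepare a state $\rho$ with $\bra\eta\rho\ket\eta\ge1-2\delta$ at expected cost $\poly(n,L,\log(1/\delta))$.
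\end{theorem}

\begin{proof}
Each term on the right of~\eqref{eq:history} is positive semidefinite, commutes with $N$ and annihilates $\ket\eta$. Where $N\neq1$ we have $-\cH\ge1$. It remains to consider a unit vector $\ket\Phi=\sum_t\ket t\ket{\phi_t}$ orthogonal to $\ket\eta$. With $\alpha=\langle\psi_0|\phi_0\rangle$,
\begin{equation}
E:=-\bra\Phi\cH\ket\Phi\ \ge\ \|\phi_0-\alpha\psi_0\|^2+\sum_{t=1}^L\|\phi_t-U_t\phi_{t-1}\|^2 .
\end{equation}
Unitarity gives $\|\phi_t-\alpha\psi_t\|\le\|\phi_t-U_t\phi_{t-1}\|+\|\phi_{t-1}-\alpha\psi_{t-1}\|$. Iterating this and applying the Cauchy--Schwarz inequality yields $\|\phi_t-\alpha\psi_t\|^2\le ME$ for every $t$. The gap bound follows from
\begin{equation}
1\le\|\Phi-\alpha\sqrt M\,\eta\|^2=\sum_{t=0}^L\|\phi_t-\alpha\psi_t\|^2\le M^2E .
\end{equation}

To prepare $\ket\eta$, reset to $c_0^\dagger$ applied to the vacuum, which has squared overlap $1/M$ with $\ket\eta$. Measure $\cH$ with $\epsilon=1/(3M^2)$ a total of $O(\log(M/\delta))$ times, and accept if most reports exceed $-1/(2M^2)$. Each measurement preserves the eigenspaces. On an eigenvector, each report is therefore accurate with probability at least $2/3$, whatever the earlier outcomes were. By the Chernoff bound, $\ket\eta$ is accepted with probability at least $1/2$, and any eigenvector orthogonal to it with probability at most $\delta/M$. Since the Kraus operators commute with the spectral projectors, the unnormalized accepted state has weight at least $1/(2M)$ on $\ket\eta$ and at most $\delta/M$ on its orthogonal complement. Restarting until acceptance takes at most $2M$ attempts in expectation and gives the claimed state.
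\end{proof}

If the second half of the sequence $U_1,\ldots,U_L$ consists of identities, then measuring the clock in $\ket\eta$ finds $t\ge L/2$ with probability greater than $1/2$. The data then hold the output of the circuit.

In the other direction, the general simulation in~\cite{WBSTS} applies to this machine as to any other. By items~1--3, $\cF(s)$ is sparse, row-computable and of polynomial norm. For such a matrix, the controlled evolution $e^{-i\cF(s)\tau}$ can be implemented to error $\delta$ with $\poly(n,\tau,1/\delta)$ gates~\cite{BACS}, and phase estimation then supplies the measurement in item~5.

\section{Conclusion}

The universality of Harmonic quantum computers follows from the single identity~\eqref{eq:round}, together with a universal set of reflections of degree two. Because the resulting Harmony operators are themselves reflections, the converse needs only one controlled gate per measurement.

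The proof also shows where the power of the model lies. It comes from the freedom to measure non-commuting operators, and it does not require maximizing Harmony. A natural next step is to ask how much of this power remains when the Harmony operators are restricted to grammars that arise in linguistics.

\end{document}
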